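# Identifying the true clusters in family data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster analysis usually has no agreed true number of clusters and no observable prediction error. We show that family data can supply both. Suppose that phenotypes depend on any finite number of unobserved Mendelian loci and on an arbitrary shared environment whose influence lasts $R$ generations. Two genotypes belong to the same cluster if they give the same phenotype distribution. With no condition on these distributions, we prove that a subject's cluster indicators have exactly unbiased estimators computed from the phenotypes of other family members. The number of clusters, their distributions and the misclassification error of every clustering rule are therefore identifiable, although the genetic model is not. Pedigrees with $R+4$ generations suffice for any number of loci, and pedigrees with $R+1$ generations do not. Monogamous pedigrees with more generations also suffice. We obtain a consistent estimator of the number of clusters and a cross-validation procedure whose choice of tuning parameters is asymptotically optimal for the true misclassification error.

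**Keywords:** Cross-validation; Identifiability; Mendelian inheritance; Nonparametric mixture; Pedigree.

## 1 Introduction

Cluster analysis divides observations into groups without the help of labels. In genetic epidemiology, its purpose is to find subtypes of a disease that reflect genetic differences (Reilly *et al.*, 2007). Fang and Wang (2011) proposed a method for family data in which a kinship penalty with weight $\lambda$ encourages relatives to share a cluster. They selected $\lambda$ and the number of clusters $K$ by clustering stability.

However, a stable clustering need not be correct (Ben-David, von Luxburg, and Pál, 2006). Fang and Wang closed with three difficulties: the true number of clusters has no objective definition, nothing plays the role of prediction error, and their choice of $\lambda$ is only shown to be locally consistent. Geneticists face a fourth, since a shared environment can imitate a gene (McGuffin and Huckle, 1990). We address all four in a nonparametric Mendelian model in which no genotype is observed.

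The closest results concern nonparametric mixtures. Allman, Matias, and Rhodes (2009) identify a mixture from three conditionally independent measurements under linear independence of the components. Vandermeulen and Scott (2019) remove that condition when groups of $2K-1$ observations are known to share a component, and Vandermeulen and Saitenmacher (2022) interpolate between the two cases. For hidden Markov models, Gassiat, Cleynen, and Robin (2016) assume linear independence. Alexandrovich, Holzmann, and Leister (2016) need only an ergodic, nonsingular transition matrix and distinct distributions in distinct states.

Family data fall outside these results for three reasons. First, relatives need not share a cluster. Second, the parent-to-child transition matrix is singular, and different genotypes often have the same phenotype distribution. Alexandrovich *et al.* (2016) show that either feature can destroy identifiability in their setting. Third, relatives remain dependent given their genotypes. Methods designed for pedigrees rely on parametric likelihoods (Elston and Stewart, 1971; Tayeb *et al.*, 2011) or on variance components (Keller, Medland, and Duncan, 2010). Our approach adapts two devices that go back to Mendel, true-breeding lines and test crosses. We show that both can be carried out statistically in a randomly mating population.

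Section 2 defines the clusters, and Section 3 gives the identification results and their limits. Section 4 treats the selection of tuning parameters. Section 5 works out a small design for a major gene. A discussion follows in Section 6, and the proofs are in the Appendix.

## 2 Genetic clusters

A pedigree is *loop-free* if the graph joining each couple to its two members and its children is a forest. In particular, it has no inbreeding. It has $d$ *generations* if its members can be numbered from $0$ to $d-1$ so that each child's number exceeds those of both parents by one.

**Assumption 1** There are $L$ autosomal loci with finite allele sets $H_1,\dots,H_L$. A genotype is an unordered pair $g=h/h'$ of haplotypes in $H=\prod_\ell H_\ell$. Founders receive independent haplotypes from a product distribution $q$ with full support. A parent $h/h'$ transmits the haplotype that agrees with $h$ on a random set $S$ of loci and with $h'$ elsewhere. These sets are drawn independently, with probabilities $r(S)=r(S^c)>0$.

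Thus linkage is allowed. Let $\gamma_g$ be the distribution of the transmitted haplotype. Its support $[g]=\prod_\ell\{h_\ell,h'_\ell\}$ records the two alleles at each locus. For a function $u$ of the genotype, the mean over the children of a couple is

$$Tu(g,g')=\sum_{x,x'\in H}\gamma_g(x)\gamma_{g'}(x')\,u(x/x').$$

**Assumption 2** Every member, and every unrecorded ancestor, has an exposure $U_i$. The exposures are independent, uniform on $[0,1]$, and independent of the genes. Founders are not inbred and have disjoint ancestries. For some integer $R\ge0$ and some measurable function $\Lambda$, the phenotype of member $i$ is

$$\mathbf y_i=\Lambda([g_i],U_i,e_i)\in\mathbb R^p,$$

where $e_i$ is the array of exposures of the ancestors of $i$ up to $R$ generations back.

We call $R$ the *range* of the environment. If $R=0$, phenotypes are independent given the genotypes. If $R=1$, parents and siblings may share household effects. If $R=2$, the dependence extends to cousins. The function $\Lambda$ is unknown, and it may contain any dominance, epistasis or gene–environment interaction.

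**Definition 1** *(Genetic Clusters) Let $f_g$ be the distribution of $\Lambda([g],U,e)$ under independent exposures. The genetic clusters are the classes of genotypes with the same $f_g$. We write $K_0$ for their number and $Z=Z(g)\in\{1,\dots,K_0\}$ for the cluster label.*

Call a bounded measurable function $t:\mathbb R^p\to\mathbb R$ *separating* if

$$w(g)=\int t\,df_g$$

takes $K_0$ different values. We fix such a function throughout.

*Remark 1:* For a binary trait, $t(y)=y$ is separating. In general, take $t=\sum_j2^{-j}\xi_jI_{Q_j}$, where the $Q_j$ enumerate the rational rectangles and the $\xi_j$ are independent and uniform on $[0,1]$. Two distinct distributions disagree on some $Q_j$, so for any given model this $t$ is separating almost surely.

*Remark 2:* The cluster distributions may overlap to any extent, and some may be mixtures of the others. For a binary trait with $K_0\ge3$, the latter always happens.

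## 3 Recovering cluster labels from relatives

Consider a loop-free pedigree with a distinguished founder, the *root*. A *witness* is any member other than the root and its descendants in the next $R$ generations. Partners and in-laws are witnesses. The phenotypes of witnesses involve no exposure of the root or its ancestors. Given the root's genotype, they are therefore independent of the root's phenotype and of its family of origin.

**Definition 2** *(Readable Functions) A witness statistic is a multilinear polynomial in the values $t(\mathbf y_i)$ of finitely many witnesses. A function $u$ of the genotype is readable if some witness statistic $\tau$ satisfies*

$$E(\tau\mid\text{the root has genotype }g)=u(g)\quad\text{for all }g.$$

*The pedigree is resolving if all the indicators $I\{Z(g)=k\}$ are readable.*

Our main result is that resolving pedigrees always exist.

**Theorem 1** *For all $B$ and $R$, there are finite rooted loop-free pedigrees of each of the following kinds that are resolving for every model satisfying Assumptions 1 and 2 with $|H|\le B$ and range $R$, and for every separating $t$:*

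*(a) a pedigree with $R+4$ generations;*

*(b) a pedigree in which no member has more than one partner.*

In (a), members have several partners, and only the width of the pedigree depends on $B$. Copies of a witness statistic on disjoint sets of the root's partners are conditionally independent and identically distributed. Averaging them recovers the root's label with probability tending to one, however little the root's own phenotype reveals.

The coefficients of these statistics depend on the model, but they can be learned. Given a rooted pedigree $\mathcal P$, define a *$\mathcal P$-family* to consist of two copies of $\mathcal P$. The first is rooted at a proband. The second is rooted either at a brother of the proband, or at the proband again through different partners. Let $X$ collect the phenotypes of the proband and of any recorded parents and siblings. Let $Z$ be the proband's label.

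**Theorem 2** *Let $\mathcal P$ be either pedigree of Theorem 1. Among all models with $|H|\le B$ and range $R$, the distribution of the phenotypes in a $\mathcal P$-family determines $K_0$. It also determines the joint distribution of $(X,Z)$, up to the numbering of the clusters.*

In particular, the cluster proportions, the cluster distributions and the Bayes rule are identified. If no bound $B$ is known, the loop-free pedigrees with $R+4$ generations still identify $K_0$, the proportions and the distributions, because any two models satisfy a common bound.

The next result shows that the number of generations is within two of the best possible. It also shows that the clusters cannot be obtained by first identifying the genetic model.

**Theorem 3** *(a) For all $R\ge0$ and $K\ge2$, there are two models of range $R$, with $K_0=K$ and $K_0=1$ respectively, that give the same phenotype distribution on every pedigree with at most $R+1$ generations.*

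*(b) There are two one-locus models with $R=0$ and equally many alleles, not related by a relabeling of the alleles, that give the same phenotype distribution on every loop-free pedigree.*

By (a) with $R=1$, nuclear families of any size cannot in general establish that genetic clusters exist when household effects are unrestricted.

## 4 Selection of tuning parameters

### 4.1 Cross-validation procedure

Suppose that we observe $n$ independent $\mathcal P$-families, where $\mathcal P$ is any finite pedigree that is resolving for the true model. Use $m$ of them to fit a countable collection $\mathcal C$ of clustering rules $\psi(X)\in\{1,\dots,K_{\max}\}$, with $K_{\max}$ fixed. For example, $\mathcal C$ may contain the penalized clusterings for all $K\le K_{\max}$ and all rational $\lambda\ge0$. The misclassification error of a fitted rule on a new family is

$$Err(\psi)=1-\max_\sigma P\{\psi(X)=\sigma(Z)\},$$

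where $\sigma$ ranges over one-to-one maps from the cluster labels into the positive integers.

For $j=1,2$, let $\mathbf V^{(j)}\in\mathbb R^J$ list all multilinear monomials in the witness values of the $j$th copy of $\mathcal P$. The constant monomial comes first, and $\mathbf a_0=(1,0,\dots,0)^T$. With $\mathbf y$ denoting the proband's phenotype, put

$$A_0=E\{\mathbf V^{(2)}\mathbf V^{(1)T}\},\qquad A_1=E\{t(\mathbf y)\mathbf V^{(2)}\mathbf V^{(1)T}\}.$$

**Witness CV Algorithm**

*Step 1.* Compute the sample means $\widehat A_0$ and $\widehat A_1$ from all $n$ families, and symmetrize $\widehat A_0$. Form $\widehat A_0^-$ by inverting its eigenvalues above $n^{-1/4}$ and setting the others to zero. Let $\widehat M=\widehat A_0^-\widehat A_1$ and $\widehat\mu_j=\mathbf a_0^T\widehat A_0\widehat M^j\mathbf a_0$.

*Step 2.* Let $\widehat K_0$ be the number of eigenvalues of $(\widehat\mu_{i+j})_{0\le i,j<J}$ above $n^{-1/4}$.

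*Step 3.* Find the monic polynomial $\sum_jc_jx^j$ of degree $\widehat K_0$ with $\sum_jc_j\widehat\mu_{i+j}=0$ for $0\le i<\widehat K_0$. Let $\widehat\ell_1,\widehat\ell_2,\dots$ be the Lagrange basis polynomials of its ordered roots. For family $i$, set

$$\widehat\tau_{ik}=\{\widehat\ell_k(\widehat M)\mathbf a_0\}^T\mathbf V_i^{(1)}.$$

If the polynomial is not unique, or its roots are not real and distinct, set $\widehat\tau_{ik}=0$.

*Step 4.* Select $\widehat\psi\in\mathcal C$ by minimizing

$$\widehat{Err}(\psi)=1-\max_\sigma\frac1{n-m}\sum_{i=m+1}^n\sum_{k=1}^{\widehat K_0}\widehat\tau_{ik}\,I\{\psi(X_i)=\sigma(k)\}.$$

Steps 1–3 combine the observable operators used for hidden Markov models (Hsu, Kakade, and Zhang, 2012) with Prony's classical method. Step 4 is related to unbiased losses for noisy labels (Natarajan *et al.*, 2013) and to unsupervised risk estimation (Steinhardt and Liang, 2016). Theorem 1 replaces the rank or noise assumptions that those methods need.

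### 4.2 Selection consistency

Let $N_n\ge2$ bound the number of ways in which the rules in $\mathcal C$ can label any $n$ values of $X$, for every training sample.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold and that $\mathcal P$ is resolving. Then $P(\widehat K_0\ne K_0)\le C\exp(-c\sqrt n)$ for constants $C,c>0$ that do not depend on $n$. If $n-m\to\infty$, then*

$$Err(\widehat\psi)\le\inf_{\psi\in\mathcal C}Err(\psi)+O_p\left(\sqrt{\frac{\log N_n}{n-m}}\right).$$

*If also $\log N_n=o(n-m)$ and the Bayes error for predicting $Z$ from $X$ is positive, then $Err(\widehat\psi)/\inf_{\psi\in\mathcal C}Err(\psi)\to1$ in probability.*

The last statement is global asymptotic optimality in the sense of Li (1986), which Fang and Wang (2011) mention as a stronger goal than local consistency. It holds for any fixed splitting ratio.

In their K-means implementation, assigning a new subject to the nearest fitted center gives a rule of the form $\arg\min_k(\|\mathbf y-\mathbf c_k\|^2+b_k)$. Such a rule is determined by the signs of at most $K_{\max}^2$ affine functions, so $\log N_n=O(\log n)$. Theorem 4 therefore covers the whole range of $\lambda$ at once.

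## 5 Application to a major gene

The pedigrees of Theorem 1 are very large because they must handle every model. The classical major-gene model needs much less.

Let there be one locus with two alleles, and let $z\in\{0,1,2\}$ count the copies of the allele with frequency $\nu$. Allow arbitrary household effects, so that $R=1$. Assume that $\mathrm{Cov}(w(g),z)\ne0$, which is automatic when $K_0=2$ and the gene is dominant or recessive. The mean of $t(\mathbf y)$ for a child, given one parent's count $z$, is then affine in $z$ with a slope $b\ne0$.

Take two grandchildren of the root, born to two different sons of the same couple. They are witnesses. From their phenotypes, define

$$\zeta_j=2\nu+\frac2b\{t(\mathbf y_j)-Et(\mathbf y_j)\},\qquad j=1,2.$$

Given the counts $z$ and $z'$ of the root and its partner, $\zeta_1$ and $\zeta_2$ are independent with mean $z+z'-2\nu$. Hence

$$E(\zeta_1\mid z)=z,\qquad E(\zeta_1\zeta_2\mid z)=z^2+2\nu(1-\nu).$$

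Every function of $z$ is therefore readable. For instance, $\{\zeta_1\zeta_2-\zeta_1-2\nu(1-\nu)\}/2$ is unbiased for membership in the recessive cluster $\{z=2\}$.

Theorem 4 thus applies with five phenotypes per family: those of the proband, two of his grandchildren, and two grandchildren of his brother. The matrices are $4\times4$. The algorithm does not need to know $\nu$, $b$, the mode of inheritance or the household effects.

## 6 Discussion

Under Assumptions 1 and 2, the true clusters are determined by the distribution of the data, and clustering methods can be compared by their prediction error. Our criterion differs from clustering stability, and we make no claim about the global consistency of the latter.

Theorem 1 establishes what can be learned, and the cost may be high. Its worst-case pedigrees are far larger than those of any real study, and the constants in Theorem 4 deteriorate as the clusters approach one another. The assumptions exclude assortative mating, environments shared by spouses, direct effects of parental genotypes, and sampling of families through affected members.

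Two questions remain open. We do not know whether $R+2$ or $R+3$ generations always suffice. We also do not know whether monogamous pedigrees need a number of generations that grows with $B$, as they do in our proof.

## Appendix

**Preliminaries.** Write $E'$ for expectation over a founder genotype $g'$. Every genotype has positive probability. A recombinant of two independent draws from $q$ has distribution $q$, so a child of two unrelated members with the founder distribution also has that distribution. We call $g$ *homozygous* if $g=c/c$ for some $c\in H$. The children through whom our constructions descend are sons, which only fixes the order of the entries in the arrays $e_i$.

The *profile* of a statistic $\tau$ on a rooted pedigree is $E(\tau\mid g,e)$, where $g$ and $e$ belong to the root. The profile of a witness statistic depends only on $g$.

Let $e^+$ be the array shared by the sons of the root and a given partner. It has the same distribution as $e$, is independent of the genotypes, and omits the oldest generation of $e$. Given $(g,g',e^+)$, the pedigrees rooted at different sons are independent. Hence, if statistics with profiles $v_1,\dots,v_j$ are evaluated at different sons, their product has profile

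$$E\Big\{\prod_{i=1}^jTv_i(\cdot,e^+)(g,g')\,\Big|\,g,e\Big\}.\tag{1}$$

We also use interpolation: any function on $N$ points of a Euclidean space agrees there with a polynomial of degree less than $N$. We set $0/0=0$.

Let $u_0(g,e)$ be the profile of the root's own value $t(\mathbf y)$, so that $w(g)=Eu_0(g,e)$. Given a locus $\ell$, write a haplotype as $as$, with allele $a$ at $\ell$ and alleles $s$ elsewhere. Call $a,b\in H_\ell$ equivalent if

$$u_0(as/c,e)=u_0(bs/c,e)\quad\text{for all }s,\text{ all }c\in H\text{ and almost all }e.$$

Replace each allele by its equivalence class. The classes are inherited according to Assumption 1. The functions $u_0$ and $w$ depend on the genotype only through the two classes at each locus, and the operations $T$ and $E'$ commute with the replacement. Every profile below is computed from $u_0$ by these operations, products and averages over exposures. In proving Theorem 1, we may therefore assume that no two distinct alleles are equivalent.

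**Lemma 1** *There is a function $u$ with the following property: whenever $x,\tilde x\in H$ differ at exactly one locus, $u(x/c)\ne u(\tilde x/c)$ for some $c\in H$. It is readable, for a root of either sex, from descendants $R+1$ generations below the root in a monogamous pedigree.*

*Proof.* Let $\tau_0=t(\mathbf y)$ at the root. Let $\tau_{j+1}$ be the product of the values of $\tau_j$ at two sons by the same partner. By (1), the profiles satisfy

$$u_{j+1}(g,e)=E\big[\{Tu_j(\cdot,e^+)(g,g')\}^2\mid g,e\big].$$

The statistic $\tau_{R+1}$ is a witness statistic, and we take $u=u_{R+1}$. Since $u_R$ is already free of $e$, the sex of the root does not affect $u$.

Fix a locus $\ell$ and alleles $a\ne b$. Suppose that, for some $z$ and $c$, we have $u_j(az/c,e)\ne u_j(bz/c,e)$ with positive probability. This holds for $j=0$. We show that for *every* $s$ there is a $c$ such that $u_{j+1}(as/c,e)\ne u_{j+1}(bs/c,e)$ with positive probability. The lemma then follows by induction.

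Define the random variables

$$\theta(x)=Tu_j(\cdot,e^+)(x/x,g'),\qquad\Delta_z=\theta(az)-\theta(bz).$$

Since $g'=c/c$ has positive probability, some $\Delta_z$ is not almost surely zero. Among such $z$, choose one nearest to $s$ in Hamming distance.

For $\alpha,\beta\in\{a,b\}$, write

$$Tu_j(\cdot,e^+)(\alpha s/\beta z,g')=\sum_x\gamma_{\alpha s/\beta z}(x)\theta(x)=F_\alpha+G_\beta,$$

where $F_\alpha$ collects the meioses that take locus $\ell$ from $\alpha s$, and $G_\beta$ collects the others. Every recombinant of $s$ and $z$ other than $z$ is strictly nearer to $s$, so its $\Delta$ vanishes almost surely. Thus, almost surely,

$$F_a-F_b=\rho_1\Delta_z,\qquad G_a-G_b=\rho_2\Delta_z,$$

with constants $\rho_1\ge r(\{\ell\})>0$ and $\rho_2\ge r(\emptyset)>0$. Expanding the four squares $(F_\alpha+G_\beta)^2$ gives

$$E\{u_{j+1}(as/az,e)-u_{j+1}(bs/az,e)-u_{j+1}(as/bz,e)+u_{j+1}(bs/bz,e)\}=2\rho_1\rho_2E\Delta_z^2>0.$$

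Hence $c=az$ or $c=bz$ has the required property. ■

*Proof of Theorem 1(a).* Let $\mathcal P_d$ be the infinite loop-free pedigree with generations $0,\dots,d$ in which the root lies in generation $0$, every member of generations $0,\dots,d-1$ has infinitely many partners, and every couple has infinitely many sons. Each new partner is a founder. A son of the root heads a copy of $\mathcal P_{d-1}$. A partner of the root heads a copy of $\mathcal P_d$ through its other partners.

Let $\mathcal A_d$ be the set of functions readable on $\mathcal P_d$ for a root of either sex. These sets increase with $d$ and obey two rules. Boldface denotes a finite vector of functions.

**(R1)** If the entries of $\mathbf v$ lie in $\mathcal A_d$, then so does every function of $\mathbf v$.

**(R2)** If the entries of $\mathbf v$ lie in $\mathcal A_d$ and those of $\mathbf u$ lie in $\mathcal A_{d-1}$, then for every function $\Phi$,

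$$g\mapsto E'\,\Phi\big(\mathbf v(g),\mathbf v(g'),T\mathbf u(g,g')\big)$$

lies in $\mathcal A_d$. The same holds with an extra factor $w(g')$ inside the expectation.

By interpolation, it suffices to verify both rules for monomials. For (R1), multiply witness statistics placed on disjoint sets of partners. They are independent given $g$. For (R2), fix one partner. Use a different son of this couple for each factor from $T\mathbf u$. Use disjoint sets of further partners of the root for the factors from $\mathbf v(g)$, and of the fixed partner for those from $\mathbf v(g')$. Use the fixed partner's value $t(\mathbf y)$ for $w(g')$. All these factors involve only witnesses of the root, and they are independent given $(g,g')$.

*Step 1: a measure of variability among offspring.* Lemma 1 gives $u\in\mathcal A_{R+1}$. Define

$$\kappa(g)=E'\,\#\{u(x/x'):x\in[g],\ x'\in[g']\}.$$

The count equals the number of values $a$ with $T(I\{u=a\})(g,g')>0$. By (R1) and (R2), $\kappa\in\mathcal A_{R+2}$. We claim that

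$$\kappa(g)>\kappa(x/x)\quad\text{whenever }x\in[g]\text{ and }g\ne x/x.\tag{2}$$

For every $g'$, the count for $g$ is at least the count for $x/x$. The set $[g]$ contains some $\tilde x$ that differs from $x$ at exactly one locus. For $g'=c/c$, with $c$ from Lemma 1, the first count is at least two and the second is one. This proves (2).

In Steps 2–4 we apply (R2) with $d=R+3$, taking $\mathbf u$ to list the indicators of the level sets of $\kappa$. The vector $T\mathbf u(g,g')$ is then the distribution of $\kappa$ among the couple's children.

*Step 2: recognizing homozygotes.* If $g=c/c$, every child carries $c$. By (2), no child has a value of $\kappa$ below $\kappa(g)$. If $g$ is not homozygous, take $x\in[g]$ and $g'=x/x$. The child $x/x$ then has positive probability and a smaller value of $\kappa$. So $g$ is homozygous exactly when a child by a random partner has probability zero of falling below $\kappa(g)$. By (R2) and (R1), the indicator $\eta_0$ of homozygosity lies in $\mathcal A_{R+3}$.

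*Step 3: test crosses.* Let $\rho(g,g')$ be the probability that a child's value of $\kappa$ equals $\kappa(g')$. By (2), $\rho(g,c/c)=\gamma_g(c)$. The function

$$\pi(g)=E'\big[\eta_0(g')I\{\rho(g,g')=1\}\big]$$

lies in $\mathcal A_{R+3}$, and $\pi(c/c)=q(c)^2$. Hence, for any function $W$ of $\kappa$, the function

$$W^*(g)=E'\left\{\frac{\eta_0(g')\rho(g,g')\,TW(g,g')}{\pi(g')}\right\}=\sum_{c\in H}\gamma_g(c)\,TW(g,c/c)=TW(g,g)$$

lies in $\mathcal A_{R+3}$.

*Step 4: recognizing a partner with the same alleles.* Take $W=\exp(-\beta\kappa)$. By (2), for $x\ne x'$,

$$\frac{W(x/x')}{\{W(x/x)W(x'/x')\}^{1/2}}\to0\quad\text{as }\beta\to\infty.$$

For large $\beta$, the matrix $\mathbf W=(W(x/x'))_{x,x'\in H}$ is therefore positive definite. Then

$$D(g,g')=W^*(g)+W^*(g')-2TW(g,g')=(\gamma_g-\gamma_{g'})^T\mathbf W(\gamma_g-\gamma_{g'})$$

vanishes exactly when $\gamma_g=\gamma_{g'}$. In that case $[g]=[g']$, so $w(g)=w(g')$. Consequently,

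$$w(g)=\frac{E'[w(g')I\{D(g,g')=0\}]}{E'I\{D(g,g')=0\}}.$$

The denominator is positive because $g'=g$ is possible. By (R2) and (R1), $w$ and all functions of $w$ lie in $\mathcal A_{R+3}$. These include the cluster indicators.

*Step 5: a finite pedigree.* Every interpolation above involves at most $B^4$ points, and the rules are nested a bounded number of times. Each resulting monomial is thus supported on a connected rooted subpedigree whose size is bounded in terms of $B$ and $R$. Up to symmetries of $\mathcal P_{R+3}$, there are finitely many such subpedigrees. The union of one copy of each is the required pedigree. ■

*Proof of Theorem 1(b).* Define an infinite monogamous pedigree recursively. The root is a man with one wife, whose parents are founders. He has infinitely many sons, his wife has infinitely many brothers, and each of these men heads a copy of the pedigree.

Let $\mathcal B$ be the linear space of readable functions. The argument for (R1) is no longer available. Interpolation, with a different son or brother-in-law for each factor, gives the following rule instead.

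**(R3)** If the entries of $\mathbf u$ lie in $\mathcal B$, then for all functions $\Psi$ and $\Phi$,

$$g\mapsto E\{\Psi(T\mathbf u(g_f,g_m))\,\Phi(T\mathbf u(g,g'))\}$$

lies in $\mathcal B$. Here $g_f$ and $g_m$ are the genotypes of the wife's parents, and $g'$ is her genotype.

*Step 1: recognizing homozygotes.* With $u$ from Lemma 1, (R3) shows that $\phi(g)=E'\{Tu(g,g')^2\}$ lies in $\mathcal B$. Jensen's inequality gives

$$\phi(g)\le\sum_x\gamma_g(x)\phi(x/x).\tag{3}$$

By Lemma 1, the inequality is strict unless $g$ is homozygous.

For $C\subseteq H$, let $\iota_C$ be the indicator of $\{c/c:c\in C\}$. Suppose that $C\ne H$ and $\iota_C\in\mathcal B$, as holds for $C=\emptyset$. The function $v(g)=E'T\iota_C(g,g')$ lies in $\mathcal B$, is nonnegative, and vanishes exactly when $[g]\cap C=\emptyset$. Let $\phi^*=\max_{c\notin C}\phi(c/c)$, and let $C'$ be the set of maximizers. Put

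$$I^*(g,g')=I\{Tv(g,g')=0,\ T\phi(g,g')=\phi^*\}.$$

If $Tv(g,g')=0$, no possible child can transmit a haplotype in $C$. By (3), each possible child then has $\phi\le\phi^*$, with equality only if it is $c/c$ for some $c\in C'$. Moreover, all possible children of a couple are homozygous only if both parents are the same homozygote. It follows that $I^*(g,g')=1$ exactly when $g=g'=c/c$ with $c\in C'$.

By (R3), $\pi_{C'}=E'I^*$ lies in $\mathcal B$. It equals $q(c)^2$ at $c/c$ for $c\in C'$, and zero elsewhere. A second application gives $\iota_{C'}=E'(I^*/T\pi_{C'})\in\mathcal B$. Replace $C$ by $C\cup C'$ and repeat. After at most $B$ rounds, summing shows that $\mathcal B$ contains $\eta_0=\iota_H$ and a function $\pi$ with $\pi(c/c)=q(c)^2$ for every $c$.

*Step 2: test crosses.* In (R3), take $\Psi=I\{T\eta_0=1\}/(T\pi)^2$. This weight equals $q(c)^{-4}$ on the event $g_f=g_m=c/c$, and it is zero off these events. Each such event has probability $q(c)^4$ and forces $g'=c/c$. We obtain:

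**(R4)** If the entries of $\mathbf u$ lie in $\mathcal B$, then $g\mapsto\sum_{c\in H}\Phi(T\mathbf u(g,c/c))$ lies in $\mathcal B$ for every $\Phi$.

*Step 3: counting heterozygous loci.* Let $\eta_d$ indicate that exactly $d$ loci are heterozygous. Note that $T\eta_0(g,c/c)=\gamma_g(c)$.

Suppose that $g$ has $j$ heterozygous loci and that $c\in[g]$. Let $\bar c\in[g]$ carry the other allele at each of these loci. The children $x/c$ of the couple $(g,c/c)$ have between $0$ and $j$ heterozygous loci, and every such number occurs. The number $j$ occurs only for $x=\bar c$. Also $[\bar c/c]=[g]$, and $\gamma_g(\bar c)=\gamma_g(c)$ because $r(S)=r(S^c)$. Hence the indicator

$$\chi_d=I\Big\{T\Big(1-\sum_{i<d}\eta_i\Big)=T\eta_0>0\Big\}$$

satisfies $\chi_d(g,c/c)=\eta_d(g)I\{c\in[g]\}$. Therefore

$$\eta_d(g)=\sum_c\chi_d(g,c/c)\,T\eta_0(g,c/c).$$

By (R4) and induction, every $\eta_d$ lies in $\mathcal B$. The same observations show that, for any function $v$ of $[g]$,

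$$\chi_d(g,c/c)\,T(v\eta_d)(g,c/c)=\gamma_g(c)\,v(g)\eta_d(g).\tag{4}$$

*Step 4: moving the phenotype to a witness.* Multiply the root's own value $t(\mathbf y)$ by a witness statistic for $\eta_d$. The product has profile $u_0(g,e)\eta_d(g)$.

More generally, suppose that a statistic has profile $v(g,e)\eta_d(g)$, where $v(\cdot,e)$ depends only on $[g]$. Evaluate it at one son. Multiply it by the statistic for $\chi_d$ on other sons and by the statistic for the weight $\Psi$ of Step 2 on the brothers-in-law. Given $(g,g',g_f,g_m)$, the last two factors are independent of each other and of the first factor together with $e$. By (4), the product has profile

$$E\{v(g,e^+)\mid g,e\}\,\eta_d(g).$$

Perform this operation $R+1$ times. The original phenotype now belongs to a descendant $R+1$ generations below the root, so the result is a witness statistic. All exposures have been averaged out, so its profile is $w\eta_d$. Thus $w\eta_d\in\mathcal B$.

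Finally, for any function $F$, (4) gives

$$F(w(g))=\sum_d\sum_c\left[\chi_d\;T\eta_0\;F\!\left(\frac{T(w\eta_d)}{T\eta_0}\right)\right](g,c/c).$$

This lies in $\mathcal B$ by (R4). Only $d\le\log_2B$ occurs, so the nesting of the rules is bounded in terms of $B$ and $R$. Step 5 of part (a) now gives a finite pedigree. ■

*Proof of Theorem 2.* Let $g_1$ and $g_2$ be the genotypes of the two roots, and let $\mathbf s(g)=E(\mathbf V^{(1)}\mid g_1=g)$. Given $(g_1,g_2)$, the variables $X$, $\mathbf V^{(1)}$ and $\mathbf V^{(2)}$ are independent. Hence

$$A_0=E\{\mathbf s(g_2)\mathbf s(g_1)^T\},\qquad A_1=E\{w(g_1)\mathbf s(g_2)\mathbf s(g_1)^T\}.$$

The matrix $A_0$ is symmetric. For $v=\mathbf a^T\mathbf s$, the quantity $\mathbf a^TA_0\mathbf a$ equals $E\{v(g_1)^2\}$ if the roots coincide. If they are brothers, it equals $E\{Tv(g,g')^2\}$, the mean over their parents. Since $Tv(x/x,x'/x')=v(x/x')$, in both cases

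$$A_0\mathbf a=0\quad\Longrightarrow\quad\mathbf a^T\mathbf s\equiv0.\tag{5}$$

Let $M=A_0^+A_1$, where $A_0^+$ is the Moore–Penrose inverse. Suppose that $\mathbf a^T\mathbf s=F(w)$. As $\mathcal P$ is resolving, there is a vector $\mathbf b$ with $\mathbf b^T\mathbf s=wF(w)$. Then $A_1\mathbf a=A_0\mathbf b$, so $A_0(M\mathbf a-\mathbf b)=0$. By (5), $(M\mathbf a)^T\mathbf s=wF(w)$. Starting from $\mathbf a_0^T\mathbf s=1$, we obtain

$$(M^j\mathbf a_0)^T\mathbf s=w^j,\qquad\mu_j:=\mathbf a_0^TA_0M^j\mathbf a_0=\sum_{k=1}^{K_0}P(Z=k)\,w_k^j,\tag{6}$$

where the clusters are numbered so that the values of $w$ are $w_1<\dots<w_{K_0}$.

The $K_0$ cluster indicators lie in the span of the entries of $\mathbf s$, so $K_0\le J$. By the Vandermonde factorization, $(\mu_{i+j})_{0\le i,j<J}$ is positive semidefinite of rank $K_0$, and its leading $K_0\times K_0$ block is invertible. The population version of the polynomial in Step 3 of the algorithm is therefore $\prod_k(x-w_k)$.

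Let $\ell_k$ be the Lagrange basis polynomials of these roots, and put $\tau_k=\{\ell_k(M)\mathbf a_0\}^T\mathbf V^{(1)}$. By (6) and conditional independence,

$$E(\tau_k\mid g_1,X)=I\{Z=k\}.\tag{7}$$

Thus $P(Z=k,X\in Q)=E[\tau_kI\{X\in Q\}]$ for every measurable $Q$.

Given two models with the same family distribution, use Remark 1 to choose a $t$ that is separating for both. The models have the same $A_0$ and $A_1$. They therefore have the same $K_0$, the same $\tau_k$ and the same distribution of $(X,Z)$. ■

*Proof of Theorem 3.* (a) Choose a genetic system and a vector-valued function $a$ of $[g]$ with $K$ values. Let the exposure $U_i$ encode the following independent variables: an artificial founder genotype $\tilde g_i^{(0)}$, a pair of meioses for each $j=1,\dots,R$, and a noise term $\varepsilon_i$ with any fixed distribution. Obtain $\tilde g_i^{(j)}$ by applying the $j$th pair of meioses to the genotypes $\tilde g^{(j-1)}$ of the parents of $i$. Then $\tilde g_i^{(j)}$ depends only on exposures within $j$ generations. Consider the models

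$$\text{I:}\quad\mathbf y_i=a(g_i)+\sum_{j=0}^{R-1}a(\tilde g_i^{(j)})+\varepsilon_i,\qquad\qquad\text{II:}\quad\mathbf y_i=\sum_{j=0}^{R}a(\tilde g_i^{(j)})+\varepsilon_i.$$

Distinct translates of a probability distribution are distinct, so $K_0=K$ in Model I. In Model II, $K_0=1$.

Take a pedigree with generations $0,\dots,R$, and extend the numbering to the unrecorded ancestors. If $i$ lies in generation $k$, assign $\tilde g_i^{(j)}$ to layer $k-j$. Different layers use independent variables. Each layer contributes to an interval of generations of the pedigree. The members of the first generation in that interval, and all later founders, have independent founder genotypes in the layer. The other members inherit according to Assumption 1. The distribution of a layer's contribution therefore depends only on its interval.

In Model II, the intervals are $[0,k]$ for $0\le k\le R$ and $[k,R]$ for $1\le k\le R$. In Model I, the artificial layers give the same list without $[0,R]$. The real genotypes supply that missing interval, independently of the other layers. The two phenotype distributions are thus equal.

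(b) For every $k$, there are nonisomorphic simple graphs that receive equally many homomorphisms from every graph of treewidth at most $k$. This combines the construction of Cai, Fürer, and Immerman (1992) with the characterization of Dvořák (2010). Take such a pair for $k=3$. The two graphs have the same number $N$ of vertices. For each graph $\Gamma$, let its vertices be equally frequent alleles, and set $y=1$ if a subject's two alleles are adjacent and $y=0$ otherwise.

In a loop-free pedigree, condition on the meioses. Each member carries copies of two distinct founder genes. For a set $Q$ of members, let $F$ be the simple graph on the founder genes in which each member of $Q$ joins its two genes. Such graphs are familiar from pedigree computation (Sobel and Lange, 1996). The conditional probability that $y_i=1$ for all $i\in Q$ is $\hom(F,\Gamma)/N^{|V(F)|}$.

Assign to each member the set of its two founder genes, and to each couple the union of its members' sets. Each edge of $F$ lies in one of these sets. The members and couples holding a given founder gene form a connected part of the pedigree forest. This is a tree decomposition with sets of size at most four, so $F$ has treewidth at most three. The probabilities therefore agree in the two models for every $Q$. Averaging over the meioses and applying inclusion–exclusion completes the proof. ■

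*Proof of Theorem 4.* The derivation of (6) and (7) used only that $\mathcal P$ is resolving. Let $\delta_n=\|\widehat A_0-A_0\|+\|\widehat A_1-A_1\|$. All summands are bounded, so $\delta_n=O_p(n^{-1/2})$. For each $\epsilon>0$, Hoeffding's inequality gives $P(\delta_n>\epsilon n^{-1/4})\le C\exp(-c\sqrt n)$.

Suppose that $\delta_n\le\epsilon n^{-1/4}$, with $\epsilon$ small and $n$ large. By Weyl's inequality, Step 1 retains exactly the eigenvalues near the positive spectrum of $A_0$. Then $\widehat A_0^-$ is the integral of $(2\pi i)^{-1}z^{-1}(z-\widehat A_0)^{-1}$ over a fixed contour enclosing that spectrum and excluding zero. Hence $\|\widehat A_0^--A_0^+\|=O(\delta_n)$.

It follows that $\widehat M-M$ and the finitely many differences $\widehat\mu_j-\mu_j$ are $O(\delta_n)$. For $\epsilon$ small enough, another use of Weyl's inequality gives $\widehat K_0=K_0$. This proves the first claim. The linear system in Step 3 is nonsingular at the true moments, and its polynomial has simple real roots. The coefficient vectors of the $\widehat\tau_{ik}$ thus also have error $O(\delta_n)$.

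Let $\widetilde{Err}$ be the criterion in Step 4 computed with the true $\tau_k$. Since $\mathbf V^{(1)}$ is bounded,

$$\sup_{\psi\in\mathcal C}|\widehat{Err}(\psi)-\widetilde{Err}(\psi)|=O_p(n^{-1/2}).$$

Now condition on the training families. For each $\psi$ and $\sigma$, the summands in $\widetilde{Err}$ are independent and uniformly bounded. By (7), their mean is $P\{\psi(X)=\sigma(Z)\}$. At most $(K_{\max}+1)^{K_0}$ maps $\sigma$ give different summands. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables yield

$$E\sup_{\psi\in\mathcal C}|\widetilde{Err}(\psi)-Err(\psi)|\le C\sqrt{\frac{\log N_n}{n-m}}.$$

The oracle inequality follows from $Err(\widehat\psi)-\inf_{\mathcal C}Err\le2\sup_{\mathcal C}|\widehat{Err}-Err|$. The statement about the ratio follows because $Err(\psi)$ is never below the Bayes error. ■
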